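\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Analysis of gradient descent with small Lipschitz errors:\\
an exact condition for approaching the minimum set\\ from almost every initial point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient descent ($GD$) with small, non-diminishing gradient errors is known to approach a neighborhood of the critical set. This paper determines when it approaches a neighborhood of the \emph{minimum} set. The errors are arbitrary functions of the stage and the iterate, fixed in advance, and small together with their Lipschitz constants. The objective is coercive and $C^2$, with bounded Hessian, gradient bounded away from zero at infinity, and nowhere dense critical values. The step-sizes are small, vanishing and non-summable.

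We show that $GD$ succeeds from almost every initial point, for all sufficiently small errors, if and only if a trace condition holds. On every component of the critical set that is not contained in the closure of the minimum set, the Hessian eigenvalues below the first spectral gap that persists over the component (all of them, if no gap persists) must have a negative sum. The same condition is necessary and sufficient when the errors vanish asymptotically. Already in dimension three, the strict saddle property does not imply it. We also find the exact worst-case rate of escape from any compact connected set of critical points, in the limit of small errors. For analytic strict saddle objectives and uniform initialization in a ball, errors of size $\epsilon$ cause failure with probability at most $e^{-c_0/\epsilon}$. An objective that is analytic near its critical set attains this order. Finally, the trace condition is sufficient for randomly initialized $SPSA$ with a small constant sensitivity parameter, given a uniformly continuous Hessian and square-summable steps, while the strict saddle property is not.
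\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a local minimum of $f:\R^d\to\R$ is sought by gradient descent, and that the gradient is available only through an estimator. The iterates then follow
\begin{equation}\label{eq:GD}
x_{n+1}=x_n-\gamma(n)\bigl(\nabla f(x_n)+e_n(x_n)\bigr),
\end{equation}
where $\gamma(n)$ is the step-size and $e_n:\R^d\to\R^d$ is the error of the estimator at stage $n$. Often the error is small but does not tend to zero. One example is simultaneous perturbation stochastic approximation ($SPSA$) \cite{spall} run with a constant sensitivity parameter.

Ramaswamy and Bhatnagar \cite{RB} gave conditions under which $GD$ with bounded errors is stable and converges to a small neighborhood of the minimum set. Their argument locates the iterates near the chain recurrent set of $\dot x=-\nabla f(x)$, and they assume that this set consists of minimizers. Every critical point is chain recurrent, so the assumption excludes all objectives that have a saddle point. Other analyses of non-diminishing errors \cite{TD,BLMP} allow saddle points, but conclude only that the iterates end up near the critical set. \textit{We ask for which objectives the minimum set is actually approached.}

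The theory of exact $GD$ suggests an answer: it should be enough that every critical point other than a local minimizer has a direction of negative curvature. This answer is wrong. Errors can carry the iterate slowly along a connected set of saddle points, and the unstable direction may change on the way. A displacement that is expanded on one part of the route can be contracted more strongly on another. The route as a whole can then attract, although each of its points is unstable.

The correct answer depends on which eigenvalues of the Hessian meet. If two consecutive eigenvalues coincide somewhere on the set, arbitrarily small errors can exchange the corresponding directions. By repeating such exchanges they can average the eigenvalues within each group that is linked by coincidences. They cannot mix directions across a gap that stays open on the whole set. What matters, therefore, is the sign of the sum of the eigenvalues in the lowest group.

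\subsection{Our contributions}
The standing assumptions on $f$ and on the step-sizes are $(A1)$ and $(A2)$ of Section~\ref{sec:assumptions}. The error maps are fixed before the initial point is drawn. They have \emph{size} $\epsilon$ if their norms and their Lipschitz constants are at most $\epsilon$. This includes every sequence of vectors of norm at most $\epsilon$ that does not depend on the iterates. Without a restriction on the Lipschitz constants, every critical point can be made to attract (Remark~\ref{rem:lip}).

\noindent\textbf{(1)} Theorem~\ref{thm:main} shows that the trace condition $(T)$ of Section~\ref{sec:assumptions} is \textit{necessary and sufficient} for $GD$ to approach any prescribed neighborhood of the minimum set, from almost every initial point, under all errors of sufficiently small size. It is also necessary and sufficient for convergence to the minimum set itself, from almost every initial point, under all errors whose size is at most one and tends to zero.

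\noindent\textbf{(2)} Theorem~\ref{thm:rate} gives the exact worst-case exponential rate, in the limit of small errors, at which the iterates leave a small neighborhood of a compact connected set of critical points. The rate is a minimax expression in the Hessian eigenvalues. The set need not be a manifold, and the number of negative eigenvalues may vary on it.

\noindent\textbf{(3)} Theorem~\ref{thm:prob} measures what the strict saddle property does guarantee. If $f$ is analytic near its critical set and $x_0$ is uniform in a large ball, the worst-case probability of failure is at most $e^{-c_0/\epsilon}$. It is at least $e^{-C/\epsilon}$ whenever the inequality in $(T)$ is strictly reversed on some component.

\noindent\textbf{(4)} Section~\ref{sec:spsa} extends the sufficiency of $(T)$ to smooth i.i.d.\ gradient estimators with a small bias, including $SPSA$, under random initialization and square-summable steps. Section~\ref{sec:examples} gives a strict saddle objective on which $SPSA$ fails with positive probability for every small constant sensitivity parameter.

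\section{Definitions used in the analysis}\label{sec:definitions}
We write $H(x)=\nabla^2f(x)$ and denote its eigenvalues by $\lambda_1(x)\le\dots\le\lambda_d(x)$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$. Norms are Euclidean norms or operator norms. The distance from $x$ to a set $A$ is $d(x,A)$, and $N^\rho(A)=\{x\mid d(x,A)<\rho\}$. Lebesgue measure is $\vol$, or $\vol_k$ on a $k$-dimensional subspace. The time elapsed before stage $n$ is $t(n)=\sum_{m<n}\gamma(m)$.

\smallskip
\noindent\textit{\textbf{[Critical set, minimum set]}} The critical set is $\Cr=\{x\mid\nabla f(x)=0\}$. The minimum set $\M$ is the set of local minimizers of $f$. A \emph{component} is a connected component of $\Cr$.

\noindent\textit{\textbf{[Strict saddle property]}} A critical point $p$ is a strict saddle if $\lambda_1(p)<0$. The function $f$ has the strict saddle property if every point of $\Cr\setminus\M$ is a strict saddle.

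\noindent\textit{\textbf{[Size of an error]}} For $e:\R^d\to\R^d$, $\|e\|_*$ is the larger of $\sup_x\|e(x)\|$ and the Lipschitz constant of $e$.

\noindent\textit{\textbf{[Critical continuum]}} This is a non-empty, compact, connected subset $S$ of $\Cr$. A single point is allowed.

\noindent\textit{\textbf{[Gaps and clusters]}} The set $\K(S)$ of \emph{gaps} of a critical continuum consists of $0$, $d$, and all $k\in\{1,\dots,d-1\}$ such that $\lambda_k(p)<\lambda_{k+1}(p)$ for every $p\in S$. The smallest positive gap is $k(S)$. If $k<k'$ are consecutive gaps, then $\{k+1,\dots,k'\}$ is a \emph{cluster}. For a probability measure $\mu$ on $S$ and an index $i$ in this cluster, put
\[
\bar\lambda_i(\mu)=\frac1{k'-k}\int_S(\lambda_{k+1}+\dots+\lambda_{k'})\,d\mu .
\]

\noindent\textit{\textbf{[Lowest trace and escape rate]}} These are the numbers
\begin{equation}\label{eq:kappa}
\sigma(S)=\max_{p\in S}\Lambda_{k(S)}(p),\qquad
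\kappa(S)=\min_{\mu}\ \max_{k\in\K(S)}\Bigl(-\int_S\Lambda_k\,d\mu\Bigr)\ge0,
\end{equation}
where $\mu$ ranges over the probability measures on $S$. The vectors $(\int\Lambda_k\,d\mu)_k$ fill the convex hull of a compact set, so the minimum is attained at a finitely supported $\mu$.

\section{Assumptions and comparison to earlier work}
\subsection{Assumptions}\label{sec:assumptions}
\begin{itemize}
\item[\textbf{(A1)}] $f$ is $C^2$, and $\|H(x)\|\le L$ for all $x$, where $L\ge1$. As $\|x\|\to\infty$ we have $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$. The set $f(\Cr)$ has empty interior.
\item[\textbf{(A2)}] $0<\gamma(n)\le1/(4L)$, $\gamma(n)\to0$ and $\sum_n\gamma(n)=\infty$.
\item[\textbf{(A3)}] The maps $e_n$ do not depend on $x_0$, and $\sup_n\|e_n\|_*\le\epsilon$, where $0<\epsilon\le1$. We call these \emph{errors of size $\epsilon$}.
\end{itemize}
Under $(A1)$ the critical set is compact. The last requirement of $(A1)$ follows from Sard's theorem when $f$ is $C^d$. The condition whose role we wish to establish is the following.
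\begin{itemize}
\item[\textbf{(T)}] Every component $S$ that is not contained in the closure $\overline{\M}$ satisfies $\sigma(S)<0$.
\end{itemize}

\begin{lemma}\label{lem:kappa}
Let $S$ be a critical continuum. For every probability measure $\mu$ on $S$,
\begin{equation}\label{eq:identity}
\max_{k\in\K(S)}\Bigl(-\int\Lambda_k\,d\mu\Bigr)=\sum_{i=1}^d\max\{-\bar\lambda_i(\mu),0\}.
\end{equation}
There is a point mass $\mu^*$ with $\bar\lambda_i(\mu^*)\ge\sigma(S)/k(S)$ for all $i$. Further, $\kappa(S)>0$ if and only if $\sigma(S)<0$.
\end{lemma}
\begin{proof}
The sequence $\bar\lambda_i(\mu)$ is non-decreasing and is constant on clusters. Its partial sum up to a gap $k$ is $\int\Lambda_k\,d\mu$. This gives \eqref{eq:identity}. Take $\mu^*$ to be the point mass at a maximizer of $\Lambda_{k(S)}$. If $\sigma(S)\ge0$, then \eqref{eq:identity} vanishes at $\mu^*$. If $\sigma(S)<0$, the choice $k=k(S)$ in \eqref{eq:kappa} gives $\kappa(S)\ge-\sigma(S)$.
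\end{proof}

\begin{remark}\label{rem:lip}
A bound on $\|e_n(x)\|$ alone cannot distinguish minimizers from other critical points. Let $q\in\Cr$, let $\chi$ be smooth, compactly supported and equal to one near the origin, and put
\[
e_n(x)=\chi\bigl((x-q)/r\bigr)\,\bigl(x-q-\nabla f(x)\bigr).
\]
Near $q$ the recursion reads $x_{n+1}-q=(1-\gamma(n))(x_n-q)$, so $q$ attracts a ball. As $r\to0$ these errors tend to zero uniformly, with bounded Lipschitz constants. Hence they tend to zero in every H\"older norm of exponent less than one.
\end{remark}

\subsection{Relevance of our results}\label{sec:relevance}
\noindent\textbf{(1)} Bertsekas and Tsitsiklis \cite{BT} prove convergence of the gradient to zero for errors of the order of the step-size. For non-diminishing errors, Tadi\'c and Doucet \cite{TD} bound the asymptotic gradient and the distance to $\Cr$. Bolte, Le, Moulines and Pauwels \cite{BLMP} treat non-smooth semialgebraic objectives. These results do not separate $\M$ from $\Cr$. Density of the regular values, proposed in Remark~1 of \cite{RB} for this purpose, identifies the chain recurrent set with $\Cr$ and not with $\M$. Theorem~\ref{thm:main} identifies the objectives for which the conclusion sought in \cite{RB} holds from almost every initial point, under $(A1)$--$(A3)$.

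\noindent\textbf{(2)} One group of avoidance theorems shows that the iterates do not \emph{converge to a point} that is a strict saddle. See Pemantle \cite{pemantle} for unbiased noise, Lee et al.\ \cite{lee} for random initialization, and Mu\c{s}at and Boumal \cite{MB} for a non-autonomous theory covering variable step-sizes. With persistent errors the iterates need not converge, and it is their motion along the critical set that creates the traps found here.

\noindent\textbf{(3)} A second group treats unbiased noise near a set that has a uniformly unstable normal direction \cite[Section 9]{benaim}. For gradient methods this is ensured by asking that the negative eigenvalues stay away from zero on a manifold of strict saddles \cite{MHKC}, so that their number is a constant $k\ge1$. In that case $k$ is a gap and $\sigma(S)<0$. Thus $(T)$ covers Morse functions and manifolds of saddles of constant index. It also covers sets on which every pair of consecutive eigenvalues meets; see Section~\ref{sec:ex1}. To our knowledge, no necessary and sufficient condition was previously available.

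\noindent\textbf{(4)} Yin, Chen, Ramchandran and Bartlett \cite{yin} allow fully adversarial bounded errors. They modify the algorithm with rounds of random perturbations and return an approximate second-order stationary point. We study the limiting behavior of the unmodified recursion.

\noindent\textbf{(5)} Several ideas in the proofs come from smooth dynamics. Bonatti, D\'iaz and Pujals \cite{BDP} showed that the robust absence of sinks forces volume expansion on the extreme bundle of the finest dominated splitting, and $(T)$ is an analogue of their condition. Mixing Lyapunov exponents by small rotations goes back to Millionshchikov and Ma\~n\'e; see \cite{BV,BB}. Lemma~\ref{lem:steer} is in the spirit of Franks' lemma \cite{franks}. Lemma~\ref{lem:escape} combines a volume estimate of Bowen--Ruelle type \cite{BR} with the persistence of spectral gaps under slow variation \cite{coppel}. In general dynamics, volume expansion on a bundle does not exclude attractors. It does so here because the iterates move slowly near $\Cr$ and so have few possible itineraries. This is what makes the condition sufficient and the rate exact.

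\section{Proof of escape and of trapping}\label{sec:proofs}
Throughout this section $(A1)$ holds, $0<\gamma(n)\le1/(4L)$ and $\sum_n\gamma(n)=\infty$. We do not use $\gamma(n)\to0$ before Section~\ref{sec:main}. The letter $C$ denotes constants that may change from line to line.

We begin with three consequences of $(A3)$. First, $\gamma(n)(\nabla f+e_n)$ has Lipschitz constant at most $2L\gamma(n)\le1/2$. So every step is a bi-Lipschitz homeomorphism of $\R^d$, and
\begin{equation}\label{eq:pull}
\vol\{x_0\mid x_n\in A\}\le e^{4dL\,t(n)}\vol(A)
\end{equation}
for Borel sets $A$. Second, Taylor's formula and $L\gamma(n)\le1$ give
\begin{equation}\label{eq:descent}
f(x_{n+1})\le f(x_n)-\frac{\gamma(n)}2\bigl(\|\nabla f(x_n)\|^2-\epsilon^2\bigr).
\end{equation}
Third, \textit{if $v\notin f(\Cr)$, then $\{f\le v\}$ is forward invariant for small $\epsilon$.} Indeed, there is $\nu>0$ with $\|\nabla f\|\ge\nu$ on $\{|f-v|\le\nu\}$. If $\epsilon\le\nu$, a step from this band does not increase $f$, and no step increases $f$ by more than $\nu$.

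The first lemma is a version of known results \cite{RB,TD}. We include the short proof.

\begin{lemma}\label{lem:crit}
Given $\rho>0$ there is $\epsilon>0$, depending only on $f$ and $\rho$, such that for errors of size $\epsilon$ and every $x_0$ we have $x_n\in N^\rho(\Cr)$ for all large $n$.
\end{lemma}
\begin{proof}
Let $m>0$ be the infimum of $\|\nabla f\|$ outside $N^{\rho/2}(\Cr)$. Choose regular values $v_0<\dots<v_J$ with $v_0<\min f$, $v_J>\max f(\Cr)$ and $v_{j+1}-v_j<m\rho/8$. Take $\epsilon\le m/2$ so small that all the sets $\{f\le v_j\}$ are forward invariant and $\|\nabla f\|\ge2\epsilon$ on $\{f\ge v_J\}$. By \eqref{eq:descent} the iterates enter $\{f\le v_J\}$. Hence, for some $j$, we have $v_j<f(x_n)\le v_{j+1}$ for all large $n$.

Suppose that $d(x_n,\Cr)\ge\rho$ at such a stage. As long as $x_l\notin N^{\rho/2}(\Cr)$,
\[
f(x_l)-f(x_{l+1})\ge\tfrac38\gamma(l)\|\nabla f(x_l)\|^2\ge\tfrac m4\|x_{l+1}-x_l\|.
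\]
The first inequality forces the iterates to enter $N^{\rho/2}(\Cr)$. By the second, $f$ has then dropped by at least $m\rho/8$, a contradiction.
\end{proof}

For a critical continuum $S$, define the set of initial points that linger near $S$:
\[
W_n(S,\epsilon)=\{x_0\mid d(x_l,S)\le\epsilon\text{ for }0\le l\le n\}.
\]

\begin{lemma}\label{lem:escape}
Let $S$ be a critical continuum and $\eta>0$. There are $\epsilon,C>0$, depending only on $f$, $S$ and $\eta$, such that whenever $\sup_n\gamma(n)\le\epsilon$ and the errors have size $\epsilon$,
\[
\vol W_n(S,\epsilon)\le Ce^{-(\kappa(S)-2\eta)\,t(n)}\qquad\text{for all }n .
\]
\end{lemma}
\begin{proof}
For a gap $k\ge1$ and $p\in S$, let $P^k(p)$ be the orthogonal projection onto the span of the eigenvectors belonging to $\lambda_1(p),\dots,\lambda_k(p)$. It is continuous on $S$. Choose $\zeta>0$ with $\lambda_{k+1}-\lambda_k\ge\zeta$ on $S$ for all gaps $0<k<d$.

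Let $\theta\in(0,1)$ be a small number, to be fixed below in terms of $L,d,\zeta,\eta$. Choose $r\in(0,1)$ such that, for $p,p'\in S$ and all gaps $k\ge1$,
\[
\|H(x)-H(p)\|\le\theta\ \text{ if }\|x-p\|\le3r,\qquad
\|P^k(p)-P^k(p')\|\le\theta\ \text{ if }\|p-p'\|\le6r .
\]
Let $\mathcal N\subset S$ be a finite $r$-net, and let $m\ge1$ be an integer with $\log|\mathcal N|\le\eta m$. Finally take $\epsilon\le\theta$ with $2m(L+1)\epsilon\le r$.

\smallskip
\textit{Step 1: there are few itineraries.} Put $n_0=0$, and let $n_{j+1}$ be the first index with $\tau_j:=t(n_{j+1})-t(n_j)\ge1$. Then $\tau_j\le2$. Let $J$ be the largest index with $n_J\le n$. We may assume $J\ge1$.

Let $x_0\in W_n(S,\epsilon)$. For $l<n$, step $l$ has length at most $(L+1)\epsilon\gamma(l)$, so the iterate moves at most $r$ during $m$ consecutive blocks. If $m$ divides $j$, choose $p_j\in\mathcal N$ within $2r$ of $x_{n_j}$. Otherwise put $p_j=p_{j-1}$. Then
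\begin{equation}\label{eq:cyl}
\|x_l-p_j\|\le3r\qquad\text{for }0\le j\le J,\quad n_j\le l\le\min\{n_{j+1},n_J\}.
\end{equation}
At most $|\mathcal N|e^{\eta J}$ sequences $\omega=(p_0,\dots,p_J)$ arise in this way, and each satisfies $\|p_{j+1}-p_j\|\le6r$. Let $X_\omega$ be the compact set of all $x_0$ satisfying \eqref{eq:cyl}.

\smallskip
\textit{Step 2: an invariant cone.} Fix $\omega$ and a gap $k\ge1$. Write $P_j=P^k(p_j)$ and $A_j=e^{-\tau_jH(p_j)}$; these two matrices commute. Let $v_l$ be the difference of two trajectories started in $X_\omega$. For $j<J$ and $n_j\le l<n_{j+1}$, the mean value theorem and $(A3)$ give
\[
\|v_{l+1}-e^{-\gamma(l)H(p_j)}v_l\|\le(2+L^2)\,\theta\gamma(l)\|v_l\| .
\]
Put $v=v_{n_j}$ and $v'=v_{n_{j+1}}$. By the discrete Gronwall inequality, $\|v'-A_jv\|\le C\theta\|v\|$, where $C$ depends only on $L$.

Suppose that
\begin{equation}\label{eq:cone}
\|(I-P_j)v_{n_j}\|\le\|P_jv_{n_j}\|,
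\end{equation}
and put $z=A_jP_jv$. Then $\|v\|\le2e^{2L}\|z\|$, and the gap gives $\|A_j(I-P_j)v\|\le e^{-\zeta}\|z\|$. Since $\|P_{j+1}-P_j\|\le\theta$, there is $C_1$, depending only on $L$, with
\[
\|P_{j+1}v'\|\ge(1-C_1\theta)\|z\|,\qquad\|(I-P_{j+1})v'\|\le(e^{-\zeta}+C_1\theta)\|z\| .
\]
We fix $\theta$ so that $1-C_1\theta\ge\max\{e^{-\zeta}+C_1\theta,\,e^{-\eta/d}\}$. Then \eqref{eq:cone} passes from $j$ to $j+1$, and
\begin{equation}\label{eq:lip}
\|A_jP_jv_{n_j}\|\le e^{\eta/d}\|P_{j+1}v_{n_{j+1}}\| .
\end{equation}

\smallskip
\textit{Step 3: volumes.} Let $D$ be the intersection of $X_\omega$ with a translate of the range of $P_0$, and put $D_j=\{P_jx_{n_j}\mid x_0\in D\}$. Any two points of $D$ satisfy \eqref{eq:cone} for $j=0$, and hence satisfy \eqref{eq:lip} for all $j<J$. Therefore the rule
\[
P_{j+1}x_{n_{j+1}}\longmapsto A_jP_jx_{n_j}
\]
defines an $e^{\eta/d}$-Lipschitz map of $D_{j+1}$ onto $A_jD_j$. On the range of $P_j$, the determinant of $A_j$ is $e^{-\tau_j\Lambda_k(p_j)}$. It follows that
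\[
\vol_k(D_j)\le e^{\eta+\tau_j\Lambda_k(p_j)}\vol_k(D_{j+1}).
\]
Both $D_J$ and $X_\omega$ lie in balls of radius $3$, and $\vol_k(D)=\vol_k(D_0)$. Fubini's theorem now gives
\[
\vol(X_\omega)\le C\exp\Bigl(\eta J+\sum_{j<J}\tau_j\Lambda_k(p_j)\Bigr).
\]
This is trivially true for $k=0$ as well. Apply \eqref{eq:kappa} to $\mu=t(n_J)^{-1}\sum_{j<J}\tau_j\delta_{p_j}$. For some gap $k$, which may depend on $\omega$, the sum in the exponent is at most $-\kappa(S)t(n_J)$. Summing over $\omega$ and using $J\le t(n)\le t(n_J)+1$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:core}
Assume $(T)$ and let $\delta>0$. There is $\epsilon_0\in(0,1/(4L)]$, depending only on $f$ and $\delta$, with the following property. If $\sup_n\gamma(n)\le\epsilon_0$ and the errors have size $\epsilon_0$, then $\limsup_n d(x_n,\M)\le\delta$ for almost every $x_0$.
\end{corollary}
\begin{proof}
The set $\Cr'=\{p\in\Cr\mid d(p,\M)\ge\delta/2\}$ is compact. Every component $S$ that meets it has $\kappa(S)>0$, by $(T)$ and Lemma~\ref{lem:kappa}. Let $\epsilon_S$ be given by Lemma~\ref{lem:escape} with $\eta=\kappa(S)/4$.

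In a compact metric space, a component is the intersection of the open and closed sets that contain it. So there is a set $G_S$, open and closed in $\Cr$, with $S\subset G_S\subset N^{\epsilon_S/2}(S)$. Finitely many of the $G_S$ cover $\Cr'$. For these, choose $\rho<\delta/2$ such that $\rho\le\epsilon_S/2$ and $G_S$ is at distance more than $3\rho$ from $\Cr\setminus G_S$. Let $\epsilon_0$ be smaller than $\rho$, $1/(4L)$, these $\epsilon_S$, and the number given by Lemma~\ref{lem:crit}.

From some stage on, $x_n\in N^\rho(\Cr)$, and the steps are then shorter than $\rho$. If at such a stage $x_n\in N^\rho(G_S)$ for one of the chosen sets, the iterates stay there forever. By Lemma~\ref{lem:escape}, applied from stage $n$, this confines $x_n$ to a null set. By \eqref{eq:pull} and a countable union, it confines $x_0$ to a null set. For all other $x_0$, the iterates eventually remain in $N^\rho(\Cr\setminus\Cr')\subset N^\delta(\M)$.
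\end{proof}

We turn to the construction of traps. The next lemma produces a slow loop near $S$, carrying an approximate eigenbasis, along which each basis vector sees the average eigenvalue of its cluster.

\begin{lemma}\label{lem:loop}
Let $S$ be a critical continuum, $\mu$ a finitely supported probability measure on $S$, and $\theta>0$. Fix $q\in S$ and an orthogonal matrix $O_q$ with $H(q)=O_q\diag(\lambda(q))O_q^T$. There is a periodic path $t\mapsto(p(t),O(t),a(t))$, with $p(t),a(t)\in\R^d$ and $O(t)$ orthogonal, that starts at $(q,O_q,\lambda(q))$ and has these properties:
\begin{itemize}
\item[(i)] $p$, $O$ and $a$ are $\theta$-Lipschitz;
\item[(ii)] $d(p,S)$, $\|\nabla f(p)\|$ and $\|H(p)-O\diag(a)O^T\|$ are at most $\theta$ at all times;
\item[(iii)] for each $i$, the mean of $a_i$ over a period is at least $\bar\lambda_i(\mu)-\theta$.
\end{itemize}
If $f$ is analytic near $\Cr$ and $S$ is a component, the three quantities in (ii) can be made zero.
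\end{lemma}
\begin{proof}
Let $\mathbb F$ be the flag manifold of $\R^d$, realized as the set of tuples $E=(E_1,\dots,E_d)$ of orthogonal projections onto mutually orthogonal lines. The map sending an orthogonal matrix with columns $o_i$ to $(o_io_i^T)_i$ is a smooth finite covering of $\mathbb F$. Its restriction to $SO(d)$ is onto, so $\mathbb F$ is compact and connected.

Let $\Pi$ be the group of permutations of $\{1,\dots,d\}$ that preserve each cluster. For $\pi\in\Pi$ put
\[
Z_\pi=\Bigl\{(p,E,a)\in S\times\mathbb F\times\R^d\ \Big|\ a_i=\lambda_{\pi(i)}(p)\text{ for all }i,\ \ H(p)=\sum_ia_iE_i\Bigr\}.
\]
This set is compact. Its fiber over $p$ is a product of flag manifolds, one for each eigenspace of $H(p)$, and so is non-empty and connected. A partition of $Z_\pi$ into two non-empty closed sets would therefore project to such a partition of $S$. Hence $Z_\pi$ is connected.

If $j$ is not a gap, then $\lambda_j(p)=\lambda_{j+1}(p)$ for some $p\in S$. Over this point the fibers of $Z_\pi$ and $Z_{s_j\pi}$ coincide, where $s_j$ is the transposition of $j$ and $j+1$. These transpositions generate $\Pi$. Hence $Z=\bigcup_{\pi\in\Pi}Z_\pi$ \textit{is connected}.

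The inequalities in (ii), made strict and with $\sum a_iE_i$ in place of $O\diag(a)O^T$, define an open neighborhood of $Z$ in the manifold $\R^d\times\mathbb F\times\R^d$. Any two points of $Z$ can thus be joined by a Lipschitz path in this neighborhood. In the analytic case $Z$ is a compact connected subanalytic set. Any two points of such a set can be joined by a path of finite length inside it \cite[Section 6]{BM}, and we use such paths.

Form a closed Lipschitz path from the prescribed starting point that visits, for each atom $p$ of $\mu$ and each $\pi\in\Pi$, a point of $Z_\pi$ over $p$. At that point insert a pause of length $R\mu(\{p\})/|\Pi|$. As $R\to\infty$, the mean of $a_i$ tends to
\[
\frac1{|\Pi|}\sum_{\pi\in\Pi}\int\lambda_{\pi(i)}\,d\mu=\bar\lambda_i(\mu).
\]
So (iii) holds for large $R$. Lift $E(t)$ to a path of orthogonal matrices starting at $O_q$. One circuit changes only the signs of some columns, so the lift closes after two circuits. Slowing the path down gives (i) and preserves (ii) and (iii).
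\end{proof}

Small errors can make the iterates follow any such path.

\begin{lemma}\label{lem:steer}
Let $\theta:[0,\infty)\to(0,1/35]$ be non-increasing and let $r:[0,\infty)\to(0,1]$. Let $(p,O,a)$ be a path with $O$ orthogonal. Suppose that, for each $t$, its three entries are $\theta(t)$-Lipschitz on $[t,\infty)$, that $\|\nabla f(p(t))\|\le\theta(t)$, and that
\begin{equation}\label{eq:radius}
\|H(x)-O(t)\diag(a(t))O(t)^T\|\le2\theta(t)\qquad\text{for }\|x-p(t)\|\le2r(t).
\end{equation}
Then there are $C^1$ errors with $\|e_n\|_*\le35\,\theta(t(n))$ such that the following holds for every $x_0$. Put $w=O(0)^T(x_0-p(0))$ and
\[
I_i(t)=\int_0^t\bigl(a_i(s)+2\theta(s)\bigr)ds,\qquad R(t)=\Bigl(\sum_iw_i^2e^{-2I_i(t)}\Bigr)^{1/2}.
\]
If $R(t(l))\le r(t(l))$ for all $l<n$, then $\|x_n-p(t(n))\|\le R(t(n))$.
\end{lemma}
\begin{proof}
Write $p_n,O_n,\theta_n,r_n$ for the values at time $t(n)$. Let $D_n$ be the diagonal matrix with entries $(I_i(t(n+1))-I_i(t(n)))/\gamma(n)$. It is within $3\theta_n$ of $\diag(a(t(n)))$. Hence $\|O_nD_nO_n^T-H(x)\|\le5\theta_n$ on the ball $\|x-p_n\|\le2r_n$. In particular $\gamma(n)\|D_n\|\le1$.

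Define $u_n$ by
\[
x-\gamma(n)\bigl(\nabla f(x)+u_n(x)\bigr)=p_{n+1}+O_{n+1}\bigl(I-\gamma(n)D_n\bigr)O_n^T(x-p_n).
\]
Then $\|u_n(p_n)\|\le2\theta_n$. The derivative of $u_n$ at $x$ is
\[
O_nD_nO_n^T-H(x)-\frac{O_{n+1}-O_n}{\gamma(n)}\bigl(I-\gamma(n)D_n\bigr)O_n^T,
\]
which has norm at most $7\theta_n$ on the same ball. Let $\chi_n:\R^d\to[0,1]$ be smooth, supported in that ball, equal to one where $\|x-p_n\|\le r_n$, and such that $\|\nabla\chi_n\|\le2/r_n$. Put
\[
e_n=u_n(p_n)+\chi_n\cdot\bigl(u_n-u_n(p_n)\bigr).
\]
Its norm is at most $16\theta_n$, and the norm of its derivative is at most $7\theta_n+28\theta_n$.

As long as $\|x_n-p_n\|\le r_n$, we have $e_n(x_n)=u_n(x_n)$. Step $n$ then multiplies the $i$th coordinate of $O_n^T(x_n-p_n)$ by $1-\gamma(n)(D_n)_{ii}$. This factor lies between $0$ and $e^{-(I_i(t(n+1))-I_i(t(n)))}$. The claim follows by induction.
\end{proof}

For a loop from Lemma~\ref{lem:loop}, uniform continuity of $H$ on compact sets gives \eqref{eq:radius} for every sufficiently small constant $r$.

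\subsection{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Under $(A1)$ and $(A2)$ the following are equivalent.
\begin{itemize}
\item[(i)] Condition $(T)$ holds.
\item[(ii)] For every $\delta>0$ there is $\epsilon>0$ such that, for all errors of size $\epsilon$, we have $\limsup_nd(x_n,\M)\le\delta$ for almost every $x_0$.
\item[(iii)] For all errors of size $1$ with $\|e_n\|_*\to0$, we have $d(x_n,\M)\to0$ for almost every $x_0$.
\end{itemize}
If $(T)$ fails, there is a point $q\in\Cr\setminus\overline\M$ with the following property. For every $\epsilon\in(0,1]$ there are $C^1$ errors of size $\epsilon$, with $\|e_n\|_*\to0$, such that $q$ is a limit point of $\{x_n\}$ for all $x_0$ in an open ball.
\end{theorem}
\begin{proof}
Assume $(T)$. Apply Corollary~\ref{cor:core} from a stage after which $\gamma(n)$ and $\|e_n\|_*$ are at most $\epsilon_0$, and pull the exceptional null set back by \eqref{eq:pull}. This gives (ii). Taking $\delta=1,\frac12,\frac13,\dots$ gives (iii). It remains to prove the last assertion, which contradicts both (ii) and (iii).

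Let $S$ be a component with $\sigma(S)\ge0$ that contains a point $q\notin\overline\M$. The measure $\mu^*$ of Lemma~\ref{lem:kappa} has $\bar\lambda_i(\mu^*)\ge0$ for all $i$. For $j\ge0$ apply Lemma~\ref{lem:loop} with $\mu^*$ and $\theta_j=2^{-j}\epsilon/35$, always using the same $q$ and $O_q$. Let $T_j$ be the period of the $j$th loop, and let $r_j\le1$ be a radius for which \eqref{eq:radius} holds on it. The integral of $a_i+2\theta_j$ over a period is at least $\theta_jT_j$. Over an initial part of a period it is at least $-B_j$, for some $B_j\ge0$.

Run loop $0$ for $N_0$ periods, then loop $1$ for $N_1$ periods, and so on. Choose the positive integers $N_j$ successively so that
\[
\sum_{l<j}N_l\theta_lT_l\ge B_j+\log(1/r_j)+j\qquad(j\ge1).
\]
The resulting path is defined on all of $[0,\infty)$. Apply Lemma~\ref{lem:steer} with $\theta(t)=\theta_j$ and $r(t)=r_j$ while loop $j$ is running. We have $e^{-I_i(t)}\le e^{B_0}$ on loop $0$, and $e^{-I_i(t)}\le r_je^{-j}$ on loop $j\ge1$.

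If $\|x_0-q\|<r_0e^{-B_0}$, it follows that $R(t)\le r(t)$ for all $t$ and that $R(t)\to0$. Thus $\|x_n-p(t(n))\|\to0$. The Lipschitz path $p$ returns to $q$ at arbitrarily late times, and $\gamma(n)\to0$. Hence $q$ is a limit point of $\{x_n\}$.
\end{proof}

The number $\kappa(S)$, whose sign decides the matter, is the exact worst-case rate of escape.

\begin{theorem}\label{thm:rate}
Assume $(A1)$ and $(A2)$, and let $S$ be a critical continuum.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are $\epsilon,C>0$ such that, for all errors of size $\epsilon$ and all $n$,
\[
\vol W_n(S,\epsilon)\le Ce^{-(\kappa(S)-\eta)\,t(n)} .
\]
\item[(b)] For every $\epsilon\in(0,1]$ there are $C^1$ errors of size $\epsilon$ and $c_0>0$ such that, for all $n$,
\[
\vol W_n(S,\epsilon)\ge c_0\,e^{-\kappa(S)\,t(n)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
For (a), apply Lemma~\ref{lem:escape} with $\eta/2$, from a stage after which $\gamma(n)\le\epsilon$, and use \eqref{eq:pull}.

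For (b), let $\mu$ be a finitely supported minimizer in \eqref{eq:kappa}, and write $\bar\lambda_i=\bar\lambda_i(\mu)$. Apply Lemmas~\ref{lem:loop} and~\ref{lem:steer} with $\theta=\epsilon/35$ and a small constant $r\le\epsilon/2$. By periodicity, $I_i(t)\ge\bar\lambda_it-B$ for some $B$ and all $i,t$. Consider the box of initial points given by
\[
|w_i|\le d^{-1/2}re^{-B}e^{\min\{\bar\lambda_i,0\}\,t(n)},\qquad1\le i\le d .
\]
On it, $R(t)\le r$ for $t\le t(n)$. Hence $d(x_l,S)\le r+\theta\le\epsilon$ for $l\le n$. By \eqref{eq:identity}, the volume of the box is a constant times $e^{-\kappa(S)t(n)}$.
\end{proof}

We next ask how likely failure is when $(T)$ does not hold. Let $x_0$ be uniformly distributed in a ball $Q$ whose interior contains $\Cr$, and put
\[
F(\epsilon,\delta)=\sup\ P\Bigl(\limsup_nd(x_n,\M)>\delta\Bigr),
\]
where the supremum is over all errors of size $\epsilon$. Under $(T)$, Theorem~\ref{thm:main} gives $F(\epsilon,\delta)=0$ for small $\epsilon$.

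\begin{theorem}\label{thm:prob}
Assume $(A1)$ and $(A2)$, and let $f$ be real-analytic in a neighborhood of $\Cr$. For every sufficiently small $\delta>0$ there are $c_0,C>0$, depending on $f$, $Q$, $\delta$ and the step-sizes, such that the following hold for all small $\epsilon$.
\begin{itemize}
\item[(a)] If $f$ has the strict saddle property, then $F(\epsilon,\delta)\le e^{-c_0/\epsilon}$.
\item[(b)] If some component $S\not\subset\overline\M$ has $\sigma(S)>0$, then $F(\epsilon,\delta)\ge e^{-C/\epsilon}$.
\item[(c)] If some $q\in\Cr\setminus\overline\M$ has $\lambda_1(q)\ge0$, then $F(\epsilon,\delta)\ge c_0\epsilon^d$.
\end{itemize}
\end{theorem}
\begin{proof}
We start with the lower bounds. Put $\theta=\epsilon/35$. For (b), pick $q\in S\setminus\overline\M$ and let $\delta<d(q,\M)$. Lemma~\ref{lem:kappa} and the analytic case of Lemma~\ref{lem:loop} give a $1$-Lipschitz loop starting at $q$, of some period $T$, on which the quantities in (ii) of that lemma vanish and every $a_i$ has positive mean. This loop does not depend on $\epsilon$, and $|a_i|\le L$ on it. Run it at speed $\theta$. Since $H$ is Lipschitz near $\Cr$, \eqref{eq:radius} holds with $r=c_1\theta$ for a constant $c_1>0$. Also $I_i(t)\ge2\theta t-LT/\theta$. By Lemma~\ref{lem:steer}, $q$ is a limit point of $\{x_n\}$ whenever $\|x_0-q\|\le c_1\theta e^{-LT/\theta}$. This proves (b).

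For (c), use the constant path at $q$. Now $I_i(t)\ge2\theta t$, so $x_n\to q$ whenever $\|x_0-q\|\le c_1\theta$.

We now prove (a). Call a trajectory \emph{failing} if $\limsup_nd(x_n,\M)>\delta$. We will show that a failing trajectory spends a long time near a single strict saddle, much longer than the time it took to get there.

For small $\epsilon$, all trajectories from $Q$ stay in a fixed compact sublevel set $Q'$. The set $V=f(\Cr)$ is finite. By the \L ojasiewicz gradient inequality \cite[Section 6]{BM} and compactness, there are $c_2>0$ and $\vartheta\in(1/2,1)$ with
\begin{equation}\label{eq:loj}
\|\nabla f(x)\|\ge c_2\,d(f(x),V)^\vartheta\qquad(x\in Q').
\end{equation}
The set $\M=\{p\in\Cr\mid\lambda_1(p)\ge0\}$ is closed. It is also open in $\Cr$, because $f$ is locally constant on $\Cr$. Hence both $\M$ and $\Sigma=\Cr\setminus\M$ are compact.

\smallskip
\textit{Step 1: failing trajectories avoid a fixed neighborhood of $\M$.} For $v\in f(\M)$ put $\M_v=\M\cap\{f=v\}$. Choose $\rho<\delta$ so small that $f\ge v$ on $N^{2\rho}(\M_v)$ and this neighborhood contains no critical point outside $\M_v$. Then $f>v$ on $N^{2\rho}(\M_v)\setminus\M_v$. Choose $\beta>0$ with $f>v+\beta$ wherever $\rho/2\le d(x,\M_v)\le\rho$, and put
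\[
U_v=\{x\mid d(x,\M_v)\le\rho,\ f(x)\le v+\beta\}.
\]
For small $\epsilon$, a step from $U_v$ starts within $\rho/2$ of $\M_v$ and is shorter than $\rho/2$. By \eqref{eq:descent} it keeps $f\le v+\beta$, since $\|\nabla f\|$ is bounded away from zero on $U_v\cap\{f\ge v+\beta/2\}$. So $U=\bigcup_vU_v$ is a forward invariant neighborhood of $\M$, and no failing trajectory meets it.

\smallskip
\textit{Step 2: escape from one saddle.} Apply Lemma~\ref{lem:escape} to the one-point subsets of $\Sigma$ and use compactness. We obtain finitely many balls $B_1,\dots,B_s$ and constants $r,\alpha>0$ with two properties. Every closed ball of radius $2r$ centered in $\Sigma$ lies in some $B_u$. If $\epsilon$ is small and $m$ is large, the values of $x_m$ for which $x_m,\dots,x_n\in B_u$ form a set of volume at most $Ce^{-\alpha(t(n)-t(m))}$.

\smallskip
\textit{Step 3: a run of consecutive stages with $d(f(x_n),V)>\epsilon$ lasts a time $o(1/\epsilon)$.} During such a run, \eqref{eq:loj} gives $\|\nabla f(x_n)\|\ge2\epsilon$ for small $\epsilon$. So each step decreases $f$ by at least $\frac38c_2^2\gamma(n)\,d(f(x_n),V)^{2\vartheta}$. For $l\ge0$, the set of levels $y$ with $2^l\epsilon<d(y,V)\le2^{l+1}\epsilon$ consists of at most $2|V|$ intervals, each of length at most $2^{l+1}\epsilon$. The run spends time at most $C(2^l\epsilon)^{1-2\vartheta}+1$ in each of them. Only $O(\log(1/\epsilon))$ values of $l$ occur. The total is $O(\epsilon^{1-2\vartheta}+\log(1/\epsilon))=o(1/\epsilon)$, uniformly over trajectories from $Q$.

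\smallskip
\textit{Step 4: a long pause.} Choose $b\in(0,1]$ with $\sqrt{12b}+2b\le r$. Put
\[
A=3+8dL/\alpha,\qquad T_j=A^{\,j-|V|}\,b/\epsilon\quad(0\le j\le|V|).
\]
By Step 3, for small $\epsilon$ each interval $[T_j,2T_j]$ contains a time $t(n_j)$ with $d(f(x_{n_j}),V)\le\epsilon$. Two of these $|V|+1$ stages, say $n_i<n_j$, are within $\epsilon$ of the same critical value. Summing \eqref{eq:descent} between them gives
\[
\sum_{n_i\le n<n_j}\gamma(n)\|\nabla f(x_n)\|^2\le4\epsilon+2T_j\epsilon^2\le6\epsilon .
\]
By the Cauchy--Schwarz inequality, this part of the trajectory has length at most $\sqrt{12b}+2b\le r$. It lasts more than one unit of time, so it contains a point with $\|\nabla f\|^2\le6\epsilon$. On a failing trajectory this point lies in $Q'\setminus U$. For small $\epsilon$ it is therefore within $r$ of $\Sigma$.

Thus a failing trajectory stays in one of the balls $B_u$ throughout one of the deterministic time intervals $[2T_i,AT_i]$. By Step 2 and \eqref{eq:pull}, for given $u$ and $i$ the initial points that do so have volume at most
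\[
C\exp\bigl(8dL\,T_i-\alpha(A-2)T_i\bigr)=Ce^{-\alpha T_i}\le Ce^{-\alpha T_0}.
\]
The number of pairs $(u,i)$ does not depend on $\epsilon$, and $T_0$ is a constant multiple of $1/\epsilon$. This proves (a).
\end{proof}

\subsection{Implementations using stochastic gradients and SPSA}\label{sec:spsa}
A sampled gradient has large errors, and only their mean is small. We now show that this case reduces to Corollary~\ref{cor:core}. Consider
\begin{equation}\label{eq:SGD}
x_{n+1}=x_n-\gamma(n)g_n(x_n)
\end{equation}
under the following assumption.
\begin{itemize}
\item[\textbf{(A4)}] The $g_n:\R^d\to\R^d$ are i.i.d.\ random $C^1$ maps, independent of $x_0$, and $x_0$ has a density. For some constants $K,K'$, each $g_n$ is $K$-Lipschitz and $E\|g_0(x)\|^2\le K'(1+\|\nabla f(x)\|^2)$ for all $x$. Further, $K\gamma(n)<1$ for all $n$ and $\sum_n\gamma(n)^2<\infty$.
\end{itemize}
Put $h(x)=Eg_0(x)$. No lower bound on the variance of the noise is required.

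\begin{theorem}\label{thm:sgd}
Assume $(A1)$, $(A2)$, $(A4)$ and $(T)$. For every $\delta>0$ there is $\epsilon>0$, depending only on $f$ and $\delta$, such that if $\|h-\nabla f\|_*\le\epsilon$, then almost surely the iterates \eqref{eq:SGD} are bounded and $\limsup_nd(x_n,\M)\le\delta$. In particular, $d(x_n,\M)\to0$ almost surely if $h=\nabla f$.
\end{theorem}
\begin{proof}
Let $\epsilon_0$ be given by Corollary~\ref{cor:core}. Choose $\epsilon\le\epsilon_0/2$ and $v$ such that $\|\nabla f\|\ge\epsilon$ on $\{f\ge v\}$.

\textit{Stability.} Let $\psi$ be smooth and non-decreasing, zero on $(-\infty,v]$, and of slope one on $[v+1,\infty)$. The function $Y=1+\psi\circ f$ is coercive, has a bounded Hessian, and satisfies $\langle\nabla Y,h\rangle\ge0$. Also $\|\nabla f\|^2\le2L(f-\min f)\le CY$. Hence
\[
E[Y(x_{n+1})\mid x_0,\dots,x_n]\le(1+C\gamma(n)^2)\,Y(x_n).
\]
The supermartingale convergence theorem, applied conditionally on $x_0$, shows that the iterates are almost surely bounded.

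\textit{Grouping the steps.} Let $B$ and $B'$ be the closed balls about the origin of radii $R$ and $R+1$, where $R$ is a positive integer. Put $M=1+E\sup_{B'}\|g_0\|$, and take $\tau\in(0,\epsilon_0)$ with $2M\tau\le1$. Cut the stages into consecutive blocks, ending each block as soon as its step-sizes sum to at least $\tau$. These sums $\tau_j$ tend to $\tau$.

If $X_n$ are i.i.d.\ and square-integrable in a separable Banach space, then
\begin{equation}\label{eq:lln}
\frac1{\tau_j}\sum_{n\in\text{block }j}\gamma(n)X_n\to EX_0\qquad\text{a.s.}
\end{equation}
In finite dimension this holds because $\sum\gamma(n)(X_n-EX_0)$ converges. In general, approximate $X_n$ in mean by a finitely-valued function of $X_n$, and apply the scalar case to the norm of the remainder.

We apply \eqref{eq:lln} to three sequences: $g_n\in C^1(B')$, $\sup_{B'}\|g_n\|$, and $w_n(2M\tau)$, where $w_n$ is the modulus of continuity of the derivative $Dg_n$ on $B'$. For large $j$, an iterate that starts block $j$ at $x\in B$ moves by at most $2M\tau$ during the block. So the composition $\Psi_j$ of the steps in the block satisfies
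\begin{align*}
\Bigl\|\Psi_j(x)-x+\sum\gamma(n)g_n(x)\Bigr\|&\le2KM\tau\,\tau_j,\\
\Bigl\|D\Psi_j(x)-I+\sum\gamma(n)Dg_n(x)\Bigr\|&\le e^{K\tau_j}-1-K\tau_j+\sum\gamma(n)w_n(2M\tau),
\end{align*}
where the sums are over the block. Write $\Psi_j(x)=x-\tau_j(\nabla f(x)+\hat e_j(x))$ on $B$, and extend $\hat e_j$ to $\R^d$ by composing it with the projection onto $B$. Almost surely,
\[
\limsup_j\|\hat e_j\|_*\le\epsilon+C\tau+E\,w_0(2M\tau),
\]
with $C$ independent of $\tau$. By dominated convergence we can fix $\tau$ so that the right side is less than $\epsilon_0$.

Fix a realization of $\{g_n\}$ for which this holds. From some block on, Corollary~\ref{cor:core} applies with step-sizes $\tau_j$ and errors $\hat e_j$. All earlier steps are bi-Lipschitz, since $K\gamma(n)<1$. So for almost every $x_0$ whose trajectory stays in $B$, the upper limit of the distance to $\M$ along the block ends is at most $\delta$. Hence $\limsup_nd(x_n,\M)\le\delta+2M\tau$. Let $\tau\to0$ along a sequence, take the union over $R$, and apply Fubini's theorem.
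\end{proof}

$SPSA$ with a constant sensitivity parameter $c>0$ is \eqref{eq:SGD} with
\begin{equation}\label{eq:SPSA}
g_n(x)=\frac{f(x+c\Delta_n)-f(x-c\Delta_n)+\nu_n}{2c}\,\Delta_n .
\end{equation}
Here the $\Delta_n$ are uniform on $\{-1,1\}^d$, the measurement errors $\nu_n$ are identically distributed with finite variance, and all of these are independent of each other and of $x_0$.

\begin{corollary}\label{cor:spsa}
Assume $(A1)$, $(A2)$ and $(T)$. Suppose that $H$ is uniformly continuous, $dL\gamma(n)<1$, $\sum_n\gamma(n)^2<\infty$, and $x_0$ has a density. Given $\delta>0$, for all sufficiently small $c$ the $SPSA$ iterates are almost surely bounded and satisfy $\limsup_nd(x_n,\M)\le\delta$.
\end{corollary}
\begin{proof}
We have
\[
g_n(x)=\Delta_n\Delta_n^T\,\frac12\int_{-1}^1\nabla f(x+sc\Delta_n)\,ds+\frac{\nu_n}{2c}\Delta_n ,
\]
so $(A4)$ holds with $K=dL$. Since $E\Delta_n\Delta_n^T=I$, the bias $h-\nabla f$ has norm at most $d^{3/2}Lc$. Its Lipschitz constant is at most $d$ times the modulus of continuity of $H$ at $c\sqrt d$. Both bounds tend to zero with $c$.
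\end{proof}

\section{Examples}\label{sec:examples}
Assume $(A1)$ and the strict saddle property. Since $f$ is constant on a component, the minimizers form an open and closed subset of it. So each component consists only of minimizers or only of strict saddles. On a component with more than one point, the Hessian is singular everywhere. For $d\le2$ the number of negative eigenvalues is therefore constant on each component, and $(T)$ holds. The examples below show what changes in higher dimensions.

In both examples the first two coordinates are written as $(1+\varrho)(\cos\phi,\sin\phi)$, the remaining ones are denoted by $y$, and $S$ is the circle $\{\varrho=0,\ y=0\}$. We prescribe $f$ only near $S$, where it will have no other critical points, and complete it as follows. Take a smooth extension equal to $\|x\|^2/2$ outside a large ball. Its other critical points form a compact set disjoint from $S$. By Sard's theorem they can be made non-degenerate by adding a small linear function, cut off outside a neighborhood of that set. Near each of them, replace $f$ by its quadratic Taylor polynomial, using a cut-off of so small a radius that no new critical point appears. The result satisfies $(A1)$, has a uniformly continuous Hessian, and is analytic near $\Cr$. Its components other than $S$ are non-degenerate points.

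\subsection{Ex.1: a threshold within a family of strict saddle functions}\label{sec:ex1}
In $\R^3$, for a parameter $1<s<4$, let
\[
f=\tfrac12a_+(\phi)\varrho^2+\tfrac12a_-(\phi)y^2,\qquad a_\pm(\phi)=(1\pm\cos\phi)^2-s .
\]
The functions $a_\pm$ have simple zeros and no common zero. Hence the equations $a_+\varrho=a_-y=a_+'\varrho^2+a_-'y^2=0$ force $\varrho=y=0$.

On $S$ the eigenvalues are $0,a_+,a_-$, and $\lambda_1\le1-s<0$. Thus $f$ has the strict saddle property for every $s$. We have $\lambda_1=\lambda_2$ at $\phi=\pi/2$, and $\lambda_2=\lambda_3$ at a zero of $a_+$. So $\K(S)=\{0,3\}$, and
\[
\sigma(S)=4-2s,\qquad\kappa(S)=\max\{2s-4,\,0\}.
\]
For small $\delta$ and $\epsilon$, Theorems~\ref{thm:main} and~\ref{thm:prob} give the following. If $s>2$, then $F(\epsilon,\delta)=0$, although no spectral gap persists over $S$. If $s=2$, then $0<F(\epsilon,\delta)\le e^{-c_0/\epsilon}$. If $s<2$, then
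\[
e^{-C/\epsilon}\le F(\epsilon,\delta)\le e^{-c_0/\epsilon}.
\]

\subsection{Ex.2: state-independent errors, and SPSA}\label{sec:ex2}
The errors of Lemma~\ref{lem:steer} were designed for the purpose. Trapping also occurs with errors that do not depend on the iterate, and with the bias of $SPSA$ itself. In $\R^5$, let
\[
f=\tfrac12\varrho^2+4\varrho^3\sin4\phi+\tfrac12\sum_{j=1}^3a_j(\phi)y_j^2,
\]
where
\[
a_{1,2}=(1\pm\cos\phi)^2-\tfrac54,\qquad a_3=3+\tfrac14\sin8\phi-\tfrac18\cos4\phi-a_1-a_2 .
\]
Here $a_3>1$. Near $S$ the equation $\partial_\varrho f=0$ forces $\varrho=0$, and as in Section~\ref{sec:ex1} a critical point must then have $y=0$. On $S$ we have $\lambda_1\le-1/4$, so $f$ has the strict saddle property and $S$ is at positive distance from $\M$. Note that $a_1$ and $a_2$ both have mean $1/4$ over the circle.

\begin{proposition}\label{prop:example}
For this $f$, assume $(A2)$ and let $\rho>0$.
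\begin{itemize}
\item[(a)] For every $\epsilon>0$ there are constant maps $e_n$ of norm at most $\epsilon$ such that, for an open set of initial points, $x_n\in N^\rho(S)$ for all large $n$.
\item[(b)] Suppose that $5L\gamma(n)<1$, $\sum_n\gamma(n)^2<\infty$, and $x_0$ has an everywhere positive density. For every sufficiently small $c>0$, with positive probability the $SPSA$ iterates lie in $N^\rho(S)$ for all large $n$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $\varrho_0,\omega>0$ be small. Let $p_n$ be the point with $\varrho=\varrho_0$, $\phi=\omega t(n)$ and $y=0$. The constant errors $e_n=(p_n-p_{n+1})/\gamma(n)-\nabla f(p_n)$ have norm $O(\varrho_0+\omega)$, and they make $\{p_n\}$ a trajectory.

The Hessian at $p_n$ is block diagonal. In the polar frame, its planar block has diagonal entries $1+O(\varrho_0)$ and $\varrho_0+O(\varrho_0^2)$, and off-diagonal entry $O(\varrho_0^2)$. This block is uniformly positive definite. The other entries are $a_j(\omega t(n))$. They have positive means, and their Riemann sums differ from the integrals by $O(\omega)$ per unit time. Hence there are $C,\beta>0$ with
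\[
\Bigl\|\prod_{m\le l<n}\bigl(I-\gamma(l)H(p_l)\bigr)\Bigr\|\le Ce^{-\beta(t(n)-t(m))}\qquad(m\le n).
\]
The difference $v_n=x_n-p_n$ obeys $v_{n+1}=(I-\gamma(n)H(p_n))v_n+\gamma(n)O(\|v_n\|^2)$. By the discrete Gronwall inequality, $v_n\to0$ if $v_0$ is small.

(b) Taylor expansion of \eqref{eq:SPSA} gives $h=\nabla f+c^2b+O(c^4)$ in $C^1$ on compact sets, where
\[
b_i=\tfrac12\partial_i\tr H-\tfrac13\partial_i^3f .
\]
On $S$ we have $\tr H=4+\frac14\sin8\phi-\frac18\cos4\phi$ and
\[
\partial_1^3f=3\cos\phi\sin^2\phi+24\cos^3\phi\sin4\phi,\qquad
\partial_2^3f=3\sin\phi\cos^2\phi+24\sin^3\phi\sin4\phi .
\]
The component of $b$ along the unit tangent $(-\sin\phi,\cos\phi,0)$ is therefore
\[
\bigl(\cos8\phi+\tfrac14\sin4\phi\bigr)-\tfrac14\sin4\phi+2\sin^24\phi=1 .
\]
So the bias drives the iterate around the circle at an almost constant speed.

Consider $\dot x=-h(x)$ near $S$. There $f$ is even in each $y_j$. Hence the plane $y=0$ is invariant, and on it $Dh$ consists of a planar block and three diagonal entries $a_j(\phi)+O(c^2)$. In the plane, $\dot\varrho=-\varrho+O(\varrho^2+c^2)$, so an annulus $|\varrho|\le Cc^2$ is forward invariant. In the annulus $\dot\phi=-c^2+O(c^4)$. By the Poincar\'e--Bendixson theorem it contains a periodic orbit $\Gamma$.

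The planar divergence of $-h$ along $\Gamma$ is $-1+O(c^2)$. The time average of each $a_j$ along $\Gamma$ is within $O(c^2)$ of its positive mean over the circle. So for small $c$, all four non-trivial Floquet multipliers lie in $(0,1)$, and $\Gamma\subset N^\rho(S)$ is asymptotically stable.

An asymptotically stable compact set has a smooth, proper Lyapunov function on its basin \cite{wilson}. Truncating it gives a smooth $Y:\R^5\to[0,1]$ with $Y=0$ on $\Gamma$, $Y=1$ outside $N^\rho(S)$, and $\langle\nabla Y,h\rangle\ge0$. While $x_n\in N^\rho(S)$,
\[
E[Y(x_{n+1})\mid x_0,\dots,x_n]\le Y(x_n)+C\gamma(n)^2 .
\]
Choose $m$ with $C\sum_{n\ge m}\gamma(n)^2<1/4$. By optional stopping, given $Y(x_m)<1/4$, the probability of ever leaving $N^\rho(S)$ is at most $1/2$. Finally, $Y(x_m)<1/4$ has positive probability, since every step is a homeomorphism of $\R^5$ and $x_0$ has a positive density.
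\end{proof}

\section{Extensions and conclusions}
For objectives satisfying $(A1)$, step-sizes satisfying $(A2)$, and errors that are small together with their Lipschitz constants, the trace condition $(T)$ decides whether $GD$ approaches the minimum set from almost every initial point. It does so both for persistent and for vanishing errors, and the worst-case rate of escape from a critical continuum is $\kappa(S)$. For objectives that are analytic near the critical set, the strict saddle property makes failure exponentially unlikely in $1/\epsilon$, but does not rule it out.

Three questions are not settled here. In the borderline case $\sigma(S)=0$, we have not determined the order of the failure probability. Our proof of necessity uses errors that depend on the stage; for a single fixed bias map, $(T)$ is sufficient and the strict saddle property is not, but we do not know the exact condition. Finally, Theorem~\ref{thm:sgd} uses smooth i.i.d.\ samples and a random initial point. It would be useful to know whether $(T)$ also suffices from every initial point under general martingale noise that excites all directions.

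\begin{thebibliography}{99}
\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math.\ 1709, 1--68. Springer, 1999.
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10:627--642, 2000.
\bibitem{BM} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem{BB} J.~Bochi and C.~Bonatti. Perturbation of the Lyapunov spectra of periodic orbits. \emph{Proc. London Math. Soc.}, 105:1--48, 2012.
\bibitem{BV} J.~Bochi and M.~Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. \emph{Ann. of Math.}, 161:1423--1485, 2005.
\bibitem{BLMP} J.~Bolte, T.~Le, \'E.~Moulines and E.~Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.
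\bibitem{BDP} C.~Bonatti, L.~J. D\'iaz and E.~R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158:355--418, 2003.
\bibitem{BR} R.~Bowen and D.~Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.}, 29:181--202, 1975.
\bibitem{coppel} W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Math.\ 629. Springer, 1978.
\bibitem{franks} J.~Franks. Necessary conditions for stability of diffeomorphisms. \emph{Trans. Amer. Math. Soc.}, 158:301--308, 1971.
\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem{MHKC} P.~Mertikopoulos, N.~Hallak, A.~Kavis and V.~Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. In \emph{NeurIPS}, 2020. arXiv:2006.11144.
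\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18:698--712, 1990.
\bibitem{RB} A.~Ramaswamy and S.~Bhatnagar. Analysis of gradient descent methods with non-diminishing, bounded errors. arXiv:1604.00151, 2016; \emph{IEEE Trans. Automat. Control}, 63:1465--1471, 2018.
\bibitem{spall} J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37:332--341, 1992.
\bibitem{TD} V.~B. Tadi\'c and A.~Doucet. Asymptotic bias of stochastic gradient search. \emph{Ann. Appl. Probab.}, 27:3255--3304, 2017.
\bibitem{wilson} F.~W. Wilson. Smoothing derivatives of functions and applications. \emph{Trans. Amer. Math. Soc.}, 139:413--428, 1969.
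\bibitem{yin} D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. In \emph{ICML}, 2019.
\end{thebibliography}
\end{document}
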